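# Clique Relaxations Compared: The Growth of the k-plex Numbers of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sequences arise as the k-plex numbers $\omega_1(G),\omega_2(G),\dots,\omega_K(G)$ of a graph. Up to a common multiple, and a factor $1+O(k^{-1/2})$ in the $k$-th term, they are the sequences in which $\omega_k$ does not decrease and $\omega_k/k$ does not increase. The error term comes from a polyhedral inclusion: for $j<k$, the k-plex polytope lies in the j-plex polytope dilated by $k/j+O(j^{-1/2})$. No error is needed when $j/k=1/2$. Our main construction shows that an error of order $j^{-1/2}$ is needed, for large $k$, throughout any closed interval of ratios $j/k$ inside $(1/2,1)$. For $k\ge(4j)^{20}$ we also determine the largest value of $\omega_k/\omega_j$ exactly. It is $(k+1)/j$ if $j$ is even and $k$ is odd, and $k/j$ otherwise.

**Keywords.** k-plex number; k-plex polytope; clique relaxations; k-independence; Lovász partition; discrepancy

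## 1 Introduction

### 1.1 A Sequence of Clique Relaxations

The k-plex model of Seidman and Foster [1978] allows each member of a group to miss $k-1$ of the others. Balasundaram, Butenko and Hicks [2011] introduced the associated optimization problem and polytope. In their Table 3 they computed the k-plex numbers of fourteen real-life networks for $k=1,\dots,5$. One collaboration network gives $7,8,9,11,12$, another gives $22,22,22,22,22$, and a protein interaction network gives $3,5,6,7,8$.

*Which rows could appear in such a table?* The answer describes how much can be gained by relaxing the model further, and what a solution for one value of $k$ reveals about another. The first row above is not concave. In all fourteen rows $\omega_k/k$ decreases, but this is not a general law either: two disjoint copies of $K_4$ have $\omega_3=4$ and $\omega_5=8$. We determine the order of magnitude by which this law can fail.

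### 1.2 Comparing Two Relaxations

In the complement graph, k-plex numbers become the parameters studied under the name *k-independence*. We know of no earlier description of the possible sequences, but pairs of terms have been compared [Caro and Hansberg, 2013, Bouchou and Blidia, 2014]. A partition theorem of Lovász [1966] gives

$$\omega_k(G)\le\lceil k/j\rceil\,\omega_j(G)\qquad(j<k); \tag{1}$$

see Hopkins and Staton [1986] and Caro and Hansberg [2013, Theorem 2.7]. This is sharp when $j$ divides $k$. The average-degree bound of Kogan [2017] gives the factor $(k+j-1)/j$, which does not improve (1). Finding the best factor is a special case of Problem 4 of Caro and Hansberg [2013].

Two neighboring results are also relevant. Kang et al. [2014] used discrepancy theory to select induced subgraphs of large minimum degree. Falgas-Ravry et al. [2015] studied subgraphs that retain a fraction $q$ of every degree, and found bounded-degree obstructions when $q>1/2$.

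## 2 Background

Graphs are finite and simple. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and put $N[S]=\bigcup_{v\in S}N[v]$ and $\deg_S(v)=|N(v)\cap S|$. The number of edges inside $S$ is $e(S)$, and the number between disjoint sets is $e(S,T)$. The maximum degree of $H$ is $\Delta(H)$.

**Definition 1** *A vertex set $S$ is a k-plex if $\deg_S(v)\ge|S|-k$ for all $v\in S$, and a co-k-plex if $\deg_S(v)\le k-1$ for all $v\in S$.*

Both properties pass to subsets, and complementing the graph exchanges them. Let $\omega_k(G)$ be the largest size of a k-plex. Let $P_k(G)$ be the convex hull of the incidence vectors of the k-plexes.

**Definition 2** *For $j<k$, let $\rho(j,k)$ be the supremum of $\omega_k(G)/\omega_j(G)$ over graphs with at least one vertex. Let $\lambda(j,k)$ be the least $\lambda$ such that $P_k(G)\subseteq\lambda P_j(G)$ for every $G$.*

**Definition 3** *A positive sequence $a_1,\dots,a_K$ is quasi-concave if $a_k$ is nondecreasing and $a_k/k$ is nonincreasing.*

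Besides standard tail bounds, we use three known results.

**Theorem 1 (Lovász, 1966)** *For positive integers $a$ and $b$, every $(a+b)$-plex can be partitioned into an a-plex and a b-plex.*

**Theorem 2 (Guo et al., 2026; Lovász et al., 1986)** *Consider a family of subsets of a finite set in which each element lies in at most $t\ge1$ members. For every $p\in[0,1]$ there is a subset $S$ with $\big||S\cap Y|-p|Y|\big|<8\sqrt t$ for every member $Y$.*

Indeed, Guo et al. [2026, Corollary 1.2] show that every such family has discrepancy less than $3\sqrt{2\pi t}<8\sqrt t$. Lovász et al. [1986] show that any point of the unit cube can be rounded with error at most the hereditary discrepancy.

**Theorem 3 (Haxell, 2001)** *Suppose the vertices of a graph of maximum degree at most $L\ge1$ are partitioned into classes of size at least $2L$. Then some independent set contains one vertex from each class.*

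**Our contributions.** In Sec. 3 we show that $\lambda(j,k)\le k/j+34/\sqrt j$, which is a short consequence of Theorems 1 and 2. The main result of that section is a construction showing that the error has the right order, even for $\rho$, when $k$ is large and $j/k$ lies in a closed subinterval of $(1/2,1)$. Together these identify the sequences of k-plex numbers with the quasi-concave sequences, up to scaling and an error of optimal order. In Sec. 4 we determine $\rho(j,k)$ for $k\ge(4j)^{20}$. Neither the construction nor the exact formula uses Theorem 2.

### 2.1 Elementary Bounds

Restricting $G$ to a largest k-plex preserves $\omega_k$ and cannot increase $\omega_j$. Passing to the complement, we obtain

$$\rho(j,k)=\sup\{|V(H)|/\alpha_j(H):\ \Delta(H)\le k-1\}, \tag{2}$$

where $\alpha_j(H)$ is the largest size of a co-j-plex in $H$. The edgeless graph $G$ on $k$ vertices and Theorem 1 give

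$$k/j\le\rho(j,k)\le\lambda(j,k)\le\lceil k/j\rceil .$$

If $j$ is even and $k$ is odd, let $G$ be a perfect matching on $k+1$ vertices. It is a k-plex, and any $j+1$ of its vertices induce a subgraph with an isolated vertex. Hence $\rho(j,k)\ge(k+1)/j$ in this case. Both examples appear, complemented, in Caro and Hansberg [2013, Theorem 4.2].

## 3 The k-plex Polytopes and Numbers of a Graph

### 3.1 Containment of Polytopes

**Theorem 4** *For all positive integers $j<k$ and every graph $G$,*
$$P_k(G)\subseteq\Big(\frac kj+\frac{34}{\sqrt j}\Big)P_j(G).$$

PROOF. Theorem 1 gives $P_k(G)\subseteq P_j(G)+P_{k-j}(G)$. Thus $\lambda(j,k)\le1+\lambda(j,k-j)$ when $k>2j$, and $\lambda(j,k)\le2$ when $k\le2j$. We may therefore assume that $k\le2j$ and $\sqrt j>34$. Then $8\sqrt k<\frac{34}3\sqrt j<j/3$. Put $p=(j-8\sqrt k)/k$.

Let $J$ be a k-plex, and take $t$ disjoint copies of the complement of $G[J]$. Consider the neighborhoods of all vertices of this graph, together with the sets $Y_v$ formed by the $t$ copies of each $v\in J$. Every vertex lies in at most $k$ of these sets.

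Theorem 2 provides a set $S$ that meets every neighborhood in fewer than $pk+8\sqrt k=j$ vertices, and every $Y_v$ in more than $pt-8\sqrt k$ vertices. The trace of $S$ on each copy is thus a j-plex of $G$. Averaging the traces gives a point of $P_j(G)$ whose coordinates on $J$ exceed $p-8\sqrt k/t$.

Letting $t\to\infty$ shows that $p$ times the incidence vector of $J$ lies in $P_j(G)$. Finally,
$$\frac1p=\frac kj+\frac kj\cdot\frac{8\sqrt k}{j-8\sqrt k}\le\frac kj+\frac{34}{\sqrt j}.\qquad\square$$

Any inequality $ax\le b$ valid for $P_j(G)$ yields the valid inequality $ax\le\lambda(j,k)b$ for $P_k(G)$. The independent set inequalities of Balasundaram et al. [2011] arise in this way from $\lambda(1,k)=k$.

### 3.2 Sharpness of the Error Term

Theorem 1 halves a k-plex with no error when $k$ is even, even in graphs whose neighborhoods have large discrepancy. It can do so because the degree constraints are one-sided and apply only to the selected vertices. One might therefore expect the error in Theorem 4 to be an artifact of the proof. In fact it is needed at every fixed ratio strictly between $1/2$ and $1$.

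**Theorem 5** *For every $\eta\in(0,1/4]$ there are $c>0$ and $k_0$ such that, if $k\ge k_0$ and $\frac12+\eta\le j/k\le1-\eta$, then*
$$\rho(j,k)\ge\frac kj+\frac c{\sqrt j}.$$

PROOF. See Appendix A.

In this range, both $\rho(j,k)$ and $\lambda(j,k)$ are therefore $k/j+\Theta_\eta(j^{-1/2})$.

The graph $H$ that we use in (2) has a dense part whose vertices come in pairs, with complementary neighborhoods outside that part. A set containing more than half of the part contains many whole pairs. For each such pair, two one-sided constraints combine into a two-sided constraint, and random neighborhoods prevent these from all being met accurately. The rest of the construction stops the set from recovering this loss elsewhere.

### 3.3 Attainable Sequences

**Theorem 6** *(1) Every quasi-concave sequence of positive integers $a_1,\dots,a_K$ has a positive integer multiple equal to $\omega_1(G),\dots,\omega_K(G)$ for some graph $G$.*

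*(2) For every graph $G$ with at least one vertex and every $K$, there is a quasi-concave sequence with*
$$\omega_k(G)\le a_k\le(1+34/\sqrt k)\,\omega_k(G)\qquad(1\le k\le K).$$

*(3) Statement (2) is false if $34/\sqrt k$ is replaced by any function $\varepsilon_k=o(k^{-1/2})$.*

PROOF. (1) Let $N=2\cdot K!$. For $m\le K$, let $G_m$ be complete multipartite with $Na_m/m$ parts of size $m$. Its k-plexes are the sets with at most $k$ vertices in each part, so $\omega_k(G_m)=Na_m\min\{1,k/m\}$. By quasi-concavity this is at most $Na_k$, with equality for $m=k$.

Let $G$ be the disjoint union of $G_1,\dots,G_K$. A k-plex that meets both $G_m$ and the rest of $G$ has at most $k-1$ vertices in each. Since $2k-2<Na_k$, we get $\omega_k(G)=Na_k$.

(2) Put $a_k=k\max_{k\le\ell\le K}\omega_\ell(G)/\ell$. Then $a_k/k$ is nonincreasing and $a_k\ge\omega_k(G)$. For $k<K$ we have $a_k=\max\{\omega_k(G),\frac k{k+1}a_{k+1}\}\le a_{k+1}$. The upper bound on $a_k$ follows from Theorem 4.

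(3) Such a sequence satisfies $\omega_k(G)/k\le a_k/k\le a_j/j\le(1+\varepsilon_j)\omega_j(G)/j$ for $j<k$. For $k=\lceil3j/2\rceil$ and large $j$, this contradicts Theorem 5. □

## 4 Widely Separated Relaxations

When $k$ is much larger than $j$, the two examples of Sec. 2.1 are extremal.

**Theorem 7** *If $k\ge(4j)^{20}$, then*
$$\rho(j,k)=\begin{cases}(k+1)/j&\text{if $j$ is even and $k$ is odd,}\\ k/j&\text{otherwise.}\end{cases}$$

PROOF. See Appendix A.

Some lower bound on $k$ is necessary by Theorem 5, although we have not optimized the exponent. The result cannot be deduced from a bound in terms of average degree. For $j=3$ and every $k\ge3$, there are graphs $H$ of average degree at most $k-1$ with $\alpha_3(H)<3|V(H)|/k$ [Caro and Hansberg, 2013, Theorem 4.2(5)].

The proof starts from the potential $j|S|-e(S)$ of Favaron [1985], and treats near-cliques separately in the manner of Reed [1998]. We maximize the potential only over sets that leave room for $j$ vertices in every near-clique. We then recover the remaining shortfall by exchanges that replace one vertex with two.

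## 5 Conclusion & Future Work

Up to scaling, the k-plex numbers of a graph are described by quasi-concavity with a relative error of order $k^{-1/2}$, and this order is optimal. The largest ratio $\omega_k/\omega_j$ is now known exactly for $k\ge(4j)^{20}$.

Two questions remain open. The construction of Theorem 5 needs $k<2j$, and we do not know whether the formula of Theorem 7 already holds for $k\ge Cj$ with an absolute constant $C$. Also, Theorem 7 concerns cardinalities only. We do not know whether $\lambda(j,k)=\rho(j,k)$ in its range.

## References

B. Balasundaram, S. Butenko, and I. V. Hicks. Clique relaxations in social network analysis: The maximum k-plex problem. *Operations Research*, 59:133–142, 2011.

A. Bouchou and M. Blidia. On the k-independence number in graphs. *Australasian Journal of Combinatorics*, 59:311–322, 2014.

Y. Caro and A. Hansberg. New approach to the k-independence number of a graph. *Electronic Journal of Combinatorics*, 20(1):P33, 2013. Numbering as in arXiv:1208.4734.

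V. Falgas-Ravry, K. Markström, and J. Verstraëte. Full subgraphs. arXiv:1505.03072, 2015.

O. Favaron. On a conjecture of Fink and Jacobson concerning k-domination and k-dependence. *Journal of Combinatorial Theory, Series B*, 39:101–102, 1985.

S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

P. E. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing*, 10:345–347, 2001.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

G. Hopkins and W. Staton. Vertex partitions and k-small subsets of graphs. *Ars Combinatoria*, 22:19–24, 1986.

R. J. Kang, E. Long, V. Patel, and G. Regts. On a Ramsey-type problem of Erdős and Pach. arXiv:1411.4459, 2014.

S. Kogan. New results on k-independence of graphs. *Electronic Journal of Combinatorics*, 24(2):P2.15, 2017.

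L. Lovász. On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica*, 1:237–238, 1966.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

B. Reed. ω, Δ, and χ. *Journal of Graph Theory*, 27:177–212, 1998.

S. B. Seidman and B. L. Foster. A graph theoretic generalization of the clique concept. *Journal of Mathematical Sociology*, 6:139–154, 1978.

## Appendix

## A Proofs

### A.1 Proof of Theorem 5

Put $p=j/k$. Define $\delta>0$ by $(22\delta/\eta)^{\eta/2}=1/4$, and let $d=\delta\sqrt k$. Let $m$ be the largest multiple of 4 with $3m/2\le k+d-k^{1/3}$. Asymptotic notation refers to $k\to\infty$ with $\eta$ fixed, and is uniform in $j$ and in all sets considered. In particular,

$$j=3pm/2-pd+o(d). \tag{3}$$

**The construction.** Take disjoint sets $A,B^+,B^-$ of size $m/2$ and $X^+,X^-$ of size $m/4$. Put $B=B^+\cup B^-$ and $X=X^+\cup X^-$, and fix a bijection $u\mapsto\bar u$ from $B^+$ to $B^-$. The graph $H_0$ has the following edges.

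- Both $B$ and $A\cup X$ are cliques.
- $X^+$ is completely joined to $B^+$, and $X^-$ is completely joined to $B^-$.
- Each $u\in B^+$ is joined to an independent, uniformly random half of $A$, and $\bar u$ is joined to the other half.

Thus $H_0$ has $2m$ vertices and is regular of degree $3m/2-1$.

For each $Y\in\{A,B,X\}$, select every pair in $Y$ independently with probability $d/|Y|$. Call the resulting graph $F$, and obtain $H$ from $H_0$ by deleting the edges of $F$.

**Lemma 1** *With probability $1-o(1)$ the following hold.*

*(a) Every degree in $F$ is within $k^{1/3}$ of $d$.*

*(b) For $Y\in\{B,X\}$ and every $W\subseteq Y$, all but $o(m)$ vertices $v\in Y$ satisfy $|N_F(v)\cap W|=d|W|/|Y|+o(d)$.*

*(c) For every $W\subseteq A$, all but $o(m)$ vertices of $B$ have $|W|/2+o(m)$ neighbors in $W$. The same holds with $A$ and $B$ exchanged.*

*(d) Let $W\subseteq A$ satisfy $|W|\ge\eta m/5$ and $|A\setminus W|\ge\eta m/5$. For every real $z$, fewer than $\eta m/2$ vertices $u\in B^+$ satisfy $|\deg_W(u)-z|\le d$.*

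PROOF. Part (a) follows from the Chernoff bound.

For (b), fix $U,W\subseteq Y$. The quantity $\sum_{v\in U}|N_F(v)\cap W|$ is a sum of independent variables in $[0,2]$, with mean $d|U||W|/|Y|+O(d)$ and variance $O(dm)$. For a large constant $C$, Bernstein's inequality bounds the probability of a deviation $Cm\sqrt d$ by $5^{-m}$. There are at most $4^m$ pairs $U,W$, so with high probability no pair has such a deviation.

Now let $U$ consist of the vertices whose count exceeds $d|W|/|Y|+d^{3/4}$. It follows that $|U|=O(md^{-1/4})$. Low counts are handled in the same way.

For (c), fix $U\subseteq B^+$ and $W\subseteq A$. The number $e(U,W)$ is a sum of independent hypergeometric variables with at most $m^2/8$ draws in total. By the exponential moment bound of Hoeffding [1963] for sampling without replacement, it differs from $|U||W|/2$ by more than $m^{3/2}$ with probability at most $2e^{-16m}$.

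A union bound and the pairing now give $|e(U,W)-|U||W|/2|\le2m^{3/2}$ for all $U\subseteq B$ and $W\subseteq A$. As in (b), only $O(m^{3/4})$ vertices on either side can deviate by more than $m^{3/4}$.

For (d), use $\binom ni\le2^n/\sqrt n$ and, for even $n$, $\binom n{n/2}\ge2^n/\sqrt{2n}$. These show that each value of $\deg_W(u)$ has probability at most
$$\sqrt{\frac m{|W|\,|A\setminus W|}}\le\frac5{\eta\sqrt m}.$$
An interval of length $2d$ contains at most $3d$ integers, and $d\le\delta\sqrt{2m}$. So it contains $\deg_W(u)$ with probability at most $22\delta/\eta$, independently for each $u\in B^+$.

There are at most $m^2$ relevant intervals of integers, $2^{m/2}$ sets $W$, and $2^{m/2}$ subsets of $B^+$. Hence (d) fails with probability at most $m^22^m(22\delta/\eta)^{\eta m/2}=m^22^{-m}$. □

PROOF OF THEOREM 5. Fix an outcome satisfying Lemma 1. By (a), $\Delta(H)\le k-1$. Suppose that $H$ has a co-j-plex $S$ with

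$$|S|\ge2pm-\eta d/4. \tag{4}$$

Let $a,b,x,x^+,x^-$ be the numbers of vertices of $S$ in $A,B,X,X^+,X^-$, and put $g=a+x$. Every $v\in S$ satisfies

$$|N_{H_0}[v]\cap S|\le j+|N_F(v)\cap S|. \tag{5}$$

*Step 1: $S$ contains many pairs.* We claim that $b\ge pm-o(m)$. If $a<\eta m$, then $g<m/2+\eta m\le pm$, and the claim follows from (4). Otherwise, by (c), some vertex of $S\cap A$ has $b/2+o(m)$ neighbors in $S\cap B$. Then (5) gives $g+b/2\le3pm/2+o(m)$, and the claim again follows from (4).

Call $u\in B^+$ *good* if $u,\bar u\in S$, neither of them is exceptional in (b) for $W=S\cap B$, and $u$ is not exceptional in (c) for $W=S\cap A$. The number of good vertices is at least $b-m/2-o(m)\ge\eta m-o(m)$.

*Step 2: the constraints on $B$.* For good $u$, put
$$h(u)=\deg_{S\cap A}(u)-\frac a2+\frac{x^+-x^-}2 .$$
The left side of (5) equals $b+g/2+h(u)$ at $u$, and $b+g/2-h(u)$ at $\bar u$. Therefore

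$$b+g/2+|h(u)|\le j+db/m+o(d). \tag{6}$$

The right side is $3pm/2+o(m)$, while $b+g/2=(b+|S|)/2$. Together with Step 1 and (4), this forces
$$b=pm+o(m),\qquad g=pm+o(m),\qquad h(u)=o(m).$$
Since $u$ is good, it follows that $x^+-x^-=o(m)$. Also $a,x\le m/2$ and $a+x=g$, so both $a$ and $x$ are at least $\eta m-o(m)$.

*Step 3: the constraints on $X$.* By Step 2, both $x^+$ and $x^-$ are at least $\eta m/3$. Choose one vertex from each of $S\cap X^+$ and $S\cap X^-$ that is not exceptional in (b) for $W=S\cap X$. Averaging (5) over these two vertices gives

$$g+b/2\le j+2dx/m+o(d). \tag{7}$$

*Step 4: the contradiction.* Add (6) and (7), and use (3), (4) and $b=pm+o(m)$. For every good $u$ we obtain

$$|h(u)|\le d\Big(\frac{2x}m-p+\frac{3\eta}8+o(1)\Big). \tag{8}$$

Since $2x/m\le1$, this gives $|h(u)|\le d$. Since the right side of (8) is nonnegative, it also gives $2x/m\ge p-\eta/2$. Hence
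$$a=g-x\le(p+\eta/2)\frac m2+o(m)\le\frac m2-\frac{\eta m}4+o(m).$$
Thus $W=S\cap A$ satisfies the hypothesis of (d). Taking $z=(a-x^++x^-)/2$, we find fewer than $\eta m/2$ good vertices. This contradicts Step 1.

So (4) is impossible. By (2), and since $m\le k\le2j$,
$$\rho(j,k)\ge\frac{2m}{2pm-\eta d/4}\ge\frac1p+\frac{\eta d}{8m}\ge\frac kj+\frac{\eta\delta}{12\sqrt j}.\qquad\square$$

### A.2 Proof of Theorem 7

The lower bounds and the case $j=1$ follow from Sec. 2.1. Since $\rho(j,k)\le\rho(j,k+1)$, it remains to show that $\rho(j,k)\le k/j$ when $j\ge2$ and *either $j$ is odd or $k$ is even*.

Suppose this fails. By (2), there is a graph $H$ on $n$ vertices with $\Delta(H)\le k-1$ and $\alpha_j(H)<jn/k$. Choose one with $n$ smallest. A co-j-plex $K$ can be added to any co-j-plex of $H-N[K]$, so minimality gives

$$|N[K]|>k|K|/j\quad\text{for every nonempty co-}j\text{-plex }K. \tag{9}$$

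Put $\theta=k/(2j^2)$ and $L=\lfloor k/(520j^5)\rfloor$. From $k\ge(4j)^{20}$ we get $L\ge k/(600j^5)$ and

$$L\ge2j,\qquad260j^3L\le\theta\le k/8,\qquad L^3\ge90j^5k^2. \tag{10}$$

A vertex is not counted among its own non-neighbors.

**Lemma 2** *Let $U\ne\emptyset$ satisfy $|U|\le k+\theta$ and $\deg_U(v)\ge k-\theta$ for all $v\in U$. Then $|U|\le k$, and every vertex of $U$ has at most $j-1$ non-neighbors in $U$.*

PROOF. Let $F$ be the complement of $H[U]$. Suppose that a set $K$ of $j+1$ vertices induces a subgraph of $F$ with no isolated vertex. Then $K$ is a co-j-plex of $H$, and $|N[K]|\le k+(j+2)\theta\le k+k/j$. This contradicts (9), so no such $K$ exists.

Suppose that $F$ has more than $j$ non-isolated vertices. Take its nontrivial components in order of decreasing size for as long as their total size is at most $j+1$. Let $r$ be the number of vertices still needed to reach $j+1$.

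If $r=0$, we have a forbidden set $K$. If $r\ge2$, a connected set of $r$ vertices from the next component completes one. So $r=1$. If the first component has at least three vertices, we can remove a leaf of one of its spanning trees and add two adjacent vertices from the next component, which again gives a forbidden set. Hence all nontrivial components are single edges, and $j$ is even.

Thus either $F$ has at most $j$ non-isolated vertices, or $\Delta(F)\le1$ and $j$ is even. In both cases $\Delta(F)\le j-1$.

If $F$ has an isolated vertex, then $|U|\le\Delta(H)+1\le k$. Otherwise, as $|U|>j$, the graph $F$ is a perfect matching and $j$ is even. Then $|U|$ and $k$ are both even, and $|U|-2\le k-1$ gives $|U|\le k$. □

**Near-cliques.** Call a nonempty set $Q$ a *near-clique* if $|Q|\le k$ and $\deg_Q(v)\ge k-L$ for all $v\in Q$. Then $|Q|>k-L$, and each vertex of $Q$ has fewer than $L$ neighbors outside $Q$. Fix a maximal family $Q_1,\dots,Q_q$ of disjoint near-cliques, possibly empty.

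Let $C_i\supseteq Q_i$ consist of the vertices with at least $k-\theta$ neighbors in $Q_i$. We have $|C_i\setminus Q_i|\le kL/(k-\theta)\le\theta$, so $|C_i|\le k$ by Lemma 2. Put $D=V(H)\setminus\bigcup_iC_i$. Then:

- $n\le qk+|D|$;
- $D$ contains no near-clique;
- every vertex of $D$ has more than $\theta-L$ non-neighbors in each $Q_i$.

Call $S\subseteq D$ *admissible* if there are $j$-element sets $K_i\subseteq Q_i$ such that no edge joins two of the sets $S,K_1,\dots,K_q$. Subsets of admissible sets are admissible. Each $K_i$ is a co-j-plex, so the following will give a contradiction:

$$\text{there is an admissible co-}j\text{-plex with at least }j|D|/k\text{ vertices.} \tag{11}$$

We use Theorem 3 as follows. Suppose that at least $2jL$ vertices are available in each of several $Q_i$. Split each available set into $j$ classes of size at least $2L$, and keep only the edges between different $Q_i$. Theorem 3 selects $j$ available vertices in each of these $Q_i$, with no edges between different selections. In particular, $\emptyset$ is admissible.

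Two vertices of $D$ *conflict* if, for some $i$, one has at least $k/4$ neighbors in $Q_i$ and the other has at least $\theta/8$. A vertex reaches these two thresholds for at most $4$ and $16j^2$ indices $i$, respectively. At most $kL$ edges leave $Q_i$, so for a given $i$ the thresholds are reached by at most $4L$ and $16j^2L$ vertices of $D$, respectively. Hence each vertex conflicts with at most $128j^2L$ others.

For $S\subseteq D$, let $f(S)=e(S,\bigcup_iQ_i)$.

**Lemma 3** *For every admissible $S$ there is a set $R(S)\subseteq D$ with $|R(S)|\le f(S)/(2j)$ and the following property. If $A\subseteq D\setminus R(S)$ has at most three vertices and no conflicting pair, then $S\cup A$ is admissible.*

PROOF. Let $K_1,\dots,K_q$ witness that $S$ is admissible. For an index set $I$, write $W=S\cup\bigcup_{i\in I}K_i$. Starting from $I=\emptyset$, add to $I$ any $i\notin I$ with $e(W,Q_i)\ge\theta/8$, until none is left.

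The edges counted at different steps are distinct, so $|I|\theta/8\le f(S)+|I|jL$. By (10), $|I|\le16f(S)/\theta$. Let $R(S)$ consist of the vertices of $D$ with a neighbor in $\bigcup_{i\in I}K_i$. Then $|R(S)|\le16jLf(S)/\theta\le f(S)/(2j)$.

Let $A$ be as in the statement, and let $i\notin I$. We count the vertices of $Q_i$ with no neighbor in $W\cup A$. If some member of $A$ has at least $k/4$ neighbors in $Q_i$, then each other member has fewer than $\theta/8$, and the count exceeds $\theta-L-3\theta/8$. Otherwise the count exceeds $k-L-3k/4-\theta/8$. Both bounds are at least $\theta/2\ge2jL$.

Keep $K_i$ for $i\in I$, and choose the other sets $K_i$ from these vertices by Theorem 3. This shows that $S\cup A$ is admissible. □

PROOF OF THEOREM 7. Among the admissible sets maximizing $\Phi(S)=j|S|-e(S)$, choose a smallest one, $S$. Deleting $v\in S$ changes $\Phi$ by $\deg_S(v)-j$. Hence the *slack* $\sigma(v)=j-\deg_S(v)$ is at least 1, and $S$ is a co-j-plex. Put $s=|S|$ and $f=f(S)$. We may assume that $ks<j|D|$, since otherwise (11) holds.

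*Step 1: most vertices of $D$ have exactly $j$ neighbors in $S$.* Let $D'=D\setminus(S\cup R(S))$. By Lemma 3 and the maximality of $\Phi(S)$, every $u\in D'$ has $\deg_S(u)\ge j$. Put $\xi=\sum_{u\in D'}(\deg_S(u)-j)$. Counting the edges leaving $S$, and then the vertices of $D$, gives
$$j|D'|+\xi+f\le(k-1)s,\qquad j|D|\le j|D'|+js+f/2.$$
Thus $j|D|+\xi+f/2\le(k+j-1)s$. Since $j|D|>ks$, we get $s>0$ and

$$j|D|/k\le s+js/k,\qquad\xi+f/2\le js. \tag{12}$$

Let $T=\{u\in D':\deg_S(u)=j\}$. For $U\subseteq T$ define
$$\mu(U)=ks-j|U|=\sum_{v\in S}\big(k-\deg_U(v)\big).$$
All terms of this sum are positive. From $|T|\ge|D'|-\xi$ and (12) we obtain $\mu(T)\le js+f/2+j\xi\le2j^2s$.

*Step 2: keeping exchanges apart.* An *exchange* removes one vertex of $S$ and adds two vertices of $T$. Suppose that $t<js/k$ exchanges have been made, and let $P$ be the set of $2t$ added vertices. We maintain three conditions:

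- the current set is a co-j-plex;
- $S\cup P$ is admissible;
- every removed vertex has a neighbor in $P$.

We show that one more exchange is possible. By (12), repeating this proves (11). Throughout, $S$, $T$ and $\sigma$ keep their original meanings.

Since $f(S\cup P)\le2js+2tk\le4js$, we have $|R(S\cup P)|\le2s$. Obtain $T_0$ from $T$ by deleting $R(S\cup P)$, all neighbors of $P$, and all vertices that share a neighbor in $S$ with a vertex of $P$. The last group includes $P$ itself. At most $2s+2t(j+1)k\le4j^2s$ vertices are deleted, so $\mu(T_0)\le5j^3s$.

Let $A\subseteq T_0$ have at most three vertices and no conflicting pair, and let $B\subseteq S$. By Lemma 3, the set $S\cup P\cup A$ is admissible, and hence so is $(S\setminus B)\cup A$. Comparing the potential of this set with $\Phi(S)$ gives

$$e(A,B)\le e(A)+e(B)+\sum_{v\in B}\sigma(v). \tag{13}$$

*Step 3: finding candidates.* For $U\subseteq T_0$, call $v\in S$ *$U$-rich* if $\deg_U(v)\ge k-L/2$. At most $2\mu(U)/L$ vertices of $S$ are not $U$-rich.

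For $i=0,1$, obtain $T_{i+1}$ from $T_i$ by deleting the neighbors of all vertices of $S$ that are not $T_i$-rich. Then $\mu(T_{i+1})\le(3jk/L)\mu(T_i)$. By (10),
$$\mu(T_2)\le45j^5k^2s/L^2\le Ls/2,$$
so a $T_2$-rich vertex exists.

Let $v$ be $U$-rich, and put $M=N(v)\cap U$. Suppose that every vertex of $M$ has at most $\theta/2$ non-neighbors in $M$. Then Lemma 2 applies to $M$, and every vertex of $M$ has at least $|M|-j\ge k-L$ neighbors in $M$. This makes $M$ a near-clique inside $D$, which is impossible.

Hence some $u\in M$ has more than $\theta/2\ge j(128j^2L+1)$ non-neighbors in $M$. Choosing greedily among them, we obtain the following.

(∗) *If $v$ is $U$-rich, then $N(v)\cap U$ contains distinct, pairwise non-conflicting vertices $u,u_1,\dots,u_j$ such that $u$ is adjacent to none of $u_1,\dots,u_j$.*

Applying (13) with $A=\{u,u_1\}$ and $B=\{v\}$ shows that every $T_0$-rich vertex has slack at least 2. Consequently, every vertex of $S$ with a neighbor in $T_1$ has slack at least 2.

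*Step 4: the exchange.* We find $v\in S$ and two nonadjacent, non-conflicting neighbors $u,u'\in T_1$ of $v$ such that

$$\text{every }z\in S\setminus N[v]\text{ adjacent to both }u\text{ and }u'\text{ has }\sigma(z)\ge3. \tag{14}$$

Case I: some $T_1$-rich vertex $v$ has slack 2. Apply (∗) with $U=T_1$. At most $j-1$ vertices $z\in S\setminus N[v]$ are adjacent to $u$ and have slack 2. If such a $z$ were adjacent to two vertices $u_a$ and $u_b$, then (13) with $A=\{u,u_a,u_b\}$ and $B=\{v,z\}$ would give $6\le1+0+4$. So some $u'\in\{u_1,\dots,u_j\}$ is adjacent to no such $z$, and (14) holds.

Case II: every $T_1$-rich vertex has slack at least 3. Apply (∗) to a $T_2$-rich vertex $v$ with $U=T_2$, and put $u'=u_1$. All neighbors of $u$ in $S$ are $T_1$-rich, so (14) holds.

In either case, remove $v$ and add $u$ and $u'$. By the definition of $T_0$, the vertex $v$ has not been removed before, and neither $u$ nor $u'$ has a neighbor in $P$. Each of $u$ and $u'$ therefore has $j-1$ neighbors in the new set.

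The only other vertices whose degrees can rise are the neighbors $z\in S$ of $u$ or $u'$. Such a vertex has no neighbor in $P$, so its degree before the exchange is at most $j-\sigma(z)\le j-2$. Its degree rises by at most 1 unless it is covered by (14). In that case its degree rises by 2 from at most $j-3$.

The new set is thus a co-j-plex. The set $S\cup P\cup\{u,u'\}$ is admissible by Lemma 3, and $v$ is adjacent to $u$. The three conditions of Step 2 are maintained, which proves (11) and contradicts the choice of $H$. □
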